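# How Fast Does One Neuron Win? A Short Proof of the Sparsification Law from a Moving Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lecomte et al. (2023) explain incidental polysemanticity through a winner-take-all effect. Without interference, $l_1$ regularization of strength $\lambda$ takes the $l_1$ norm of a random encoding in $\mathbb R^m$ from order $\sqrt m$ to order $1$, along the curve $1/(\lambda t)$. Their derivation uses an approximate balance of forces and an unproved estimate for the relative variance of the surviving weights. We give a short and complete proof that uses neither. The encoding is always a rescaled soft thresholding of its initial value, and the speed of the threshold is determined by orders of magnitude alone. The only tools are one-variable calculus and Chebyshev's inequality. The proof covers all times and the whole range $0<\lambda\le1/\sqrt m$, and it also gives the number of nonzero weights.

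## 1 Introduction

A neuron that responds to several unrelated features is called *polysemantic*, and such neurons make networks hard to interpret. One explanation is a shortage of neurons (Elhage et al., 2022). Lecomte et al. (2023) proposed another: a push for sparsity makes each feature settle on the neuron that initialization happened to favor, and two features may settle on the same one. Shi et al. (2026) survey both accounts.

The central mathematical result of Lecomte et al. (their Section 2.4 and Appendix B) says how quickly a feature settles. With interference switched off, its encoding $w\in\mathbb R^m$ satisfies

$$
\|w(t)\|_1=\begin{cases}\Theta(\sqrt m)& t\le \frac1{\lambda\sqrt m},\\[2pt] \Theta\left(\frac1{\lambda t}\right)&\frac1{\lambda\sqrt m}\le t\le\frac1\lambda,\\[2pt] \Theta(1)& t\ge\frac1\lambda.\end{cases}\tag{1}
$$

Theirs is the only earlier derivation of this law that we know of.

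### 1.1 An alternative quantity to track

The derivative of $\|w\|_1$ is a difference of two competing terms, so estimating it requires knowing how nearly they cancel. We instead track the threshold that separates the initial weights that have died from those that survive. Its derivative is a single positive term, so estimates up to constant factors suffice.

Several ingredients are borrowed. Lecomte et al. observed that the surviving weights evolve by a common affine map, and they too integrate a reciprocal that grows linearly in time. That the flow of the $l_1$ norm alone is soft thresholding is standard (see Latz, 2022, Section 2.1). Using Chebyshev's inequality on a geometric grid and filling the gaps by monotonicity is familiar from proofs of the strong law of large numbers (e.g., Etemadi, 1981). We prove everything we use from these sources.

Section 2 states the law precisely and derives it from two estimates, which are proved in Appendix A. Together they form the entire proof. Section 3 adds two results on the end of the race, and Section 4 compares our argument with the original.

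## 2 Sparsification from regularization

### 2.1 Network and learning dynamics

The network is the tied autoencoder $x\mapsto\operatorname{ReLU}(WW^{\mathsf T}x)$ with $m$ hidden neurons, trained on basis vectors with an $l_1$ penalty. When the interference term is dropped, the rows of $W$ evolve separately. In the normalization of Lecomte et al., a row $w$ obeys

$$
\frac{d|w_k|}{dt}=(1-\|w\|^2)\,|w_k|-\lambda\qquad\text{while }w_k\ne0,\tag{2}
$$

and a weight that reaches $0$ stays there. Here $\|\cdot\|$ is the Euclidean norm. The trajectory consists of at most $m+1$ smooth pieces. It exists for all time because $\|w\|$ decreases whenever it exceeds $1$. We write $m'(t)$ for the number of nonzero weights.

We keep the original assumptions:

- The weights $w_k(0)$ are independent $\mathcal N(0,\sigma^2/m)$, with $\sigma$ in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.
- The regularization satisfies $0<\lambda\le1/\sqrt m$.

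Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\sigma_-$ and $\sigma_+$.

### 2.2 The sparsification law

Let

$$
g(t):=\frac1{m^{-1/2}+\lambda t}.
$$

Then (1) says exactly that $\|w(t)\|_1=\Theta(\max\{g(t),1\})$.

**Theorem.** *Let $1\le K\le m$. With probability $1-O(1/K)$, we have $\|w(t)\|=\Theta(1)$ for all $t$, and there is a time $T$ with $g(T)=\Theta(\sqrt K)$ such that:*

- *for all $t\le T$, $\ \|w(t)\|_1=\Theta(g(t))$ and $m'(t)=\Theta(g(t)^2)$;*
- *for all $t\ge T$, $\ \Omega(1)\le\|w(t)\|_1\le O(\sqrt K)$ and $1\le m'(t)\le O(K)$.*

Given $\delta>0$, take $K$ to be a large multiple of $1/\delta$. For $t\ge T$ we have $g(t)=O(\sqrt K)$. So for all $m\ge K$, **the law (1) holds at all times simultaneously with probability at least $1-\delta$**, with constants depending only on $\delta$ and $\sigma_\pm$.

Section 3 shows that the dependence on $\delta$ is unavoidable at $t=1/\lambda$, and that it disappears at times much smaller or much larger than this.

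### 2.3 The threshold sets the pace

**What does the trajectory look like?** Let $x_k:=\sqrt m\,|w_k(0)|/\sigma$. These are independent absolute values of standard normals. Define a gain $a(t)>0$ and an increasing threshold $\tau(t)$ by

$$
\dot a=(1-\|w\|^2)\,a,\quad a(0)=\frac{\sigma}{\sqrt m},\qquad\qquad \dot\tau=\frac\lambda a,\quad\tau(0)=0.
$$

By (2), $|w_k|/a$ has derivative $-\lambda/a=-\dot\tau$ until it reaches zero. Hence

$$
|w_k|=a\,\max\{x_k-\tau,\,0\}.\tag{3}
$$

In terms of the sums $S_p(\tau):=\sum_{k:\,x_k>\tau}(x_k-\tau)^p$, this gives

$$
m'=S_0(\tau),\qquad\|w\|_1=a\,S_1(\tau),\qquad\|w\|^2=a^2S_2(\tau).\tag{4}
$$

**What do we need from the initialization?** Let

$$
\mu(\tau):=\frac{m\,e^{-\tau^2/2}}{1+\tau},
$$

which decreases from $m$ to $0$. About $\mu(\tau)$ of the $x_k$ exceed $\tau$, typically by about $1/(1+\tau)$. Precisely, Appendix A shows that with probability $1-O(1/K)$,

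$$
S_p(\tau)=\Theta\left(\frac{\mu(\tau)}{(1+\tau)^p}\right)\quad\text{for }p=0,1,2\text{ and all }\tau\ge0\text{ with }\mu(\tau)\ge K,\tag{5}
$$

and

$$
\|w(t)\|=\Theta(1)\quad\text{for all }t\ge0.\tag{6}
$$

**How fast does the threshold move?** Write $\mu=\mu(\tau(t))$, and let $T\le\infty$ be the time at which $\mu$ reaches $K$. Up to time $T$, (4) and (5) give $\|w\|^2=\Theta\big(a^2\mu/(1+\tau)^2\big)$. By (6),

$$
a=\Theta\left(\frac{1+\tau}{\sqrt\mu}\right),\qquad\text{and so}\qquad\|w\|_1=\Theta(\sqrt\mu),\quad m'=\Theta(\mu).
$$

Since $\tau+\frac1{1+\tau}=\Theta(1+\tau)$, the chain rule gives

$$
\frac{d}{dt}\frac1{\sqrt\mu}=\frac1{2\sqrt\mu}\left(\tau+\frac1{1+\tau}\right)\frac\lambda a=\Theta(\lambda).\tag{7}
$$

Integrating from $\mu=m$ at time $0$ yields $\sqrt\mu=\Theta(g(t))$. Thus $T$ is finite, $g(T)=\Theta(\sqrt K)$, and the claims for $t\le T$ hold.

For $t\ge T$ we have $m'(t)\le m'(T)=O(K)$. The remaining claims follow from (6) and $\|w\|\le\|w\|_1\le\sqrt{m'}\,\|w\|$. ∎

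## 3 Another regime: the last few neurons

Lecomte et al. also predict, by approximating $m'$ with $\|w\|_1^2$, that one weight remains at time $\Theta(1/\lambda)$. Formula (3) lets us confirm this. The two propositions below are proved in Appendix B, and the theorem does not depend on them.

**Proposition 1.** *Let $2\le K\le m$. With probability $1-O(1/K)$, from some time $O(\lambda^{-1}\log K)$ onward, the only nonzero weight is the one that was initially largest in absolute value.*

If $K$ is a large constant and $m$ is large, the theorem gives $m'(T)>1$ and $T=\Omega(1/(\lambda\sqrt K))$. So with probability at least $1-\delta$ the race ends at time $\Theta(1/\lambda)$, with constants depending on $\delta$.

**Can the constants stay fixed while the probability tends to one?** Away from the time scale $1/\lambda$, they can. Let $\varepsilon_m>0$ tend to $0$, however slowly.

- Take $K=g(\varepsilon_m/\lambda)\to\infty$ in the theorem. For large $m$ we have $g(T)<K$, so $T>\varepsilon_m/\lambda$.
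- Take $K=\min\{m,1/\varepsilon_m\}$ in Proposition 1. For large $m$ we have $\|w\|_1=\|w\|=\Theta(1)$ whenever $t\ge1/(\varepsilon_m\lambda)$.

Hence with probability $1-o(1)$, the law (1) holds with fixed constants for all $t$ with $\lambda t\notin(\varepsilon_m,1/\varepsilon_m)$. At $\lambda t=1$ the corresponding statement is false, because the leading weights may be nearly tied.

**Proposition 2.** *For every constant $B$, $\ \liminf_{m\to\infty}\Pr\big[\|w(1/\lambda)\|_1\ge B\big]>0$.*

A high-probability version of (1) that covers all times must therefore let its constants depend on the failure probability, as ours does.

## 4 Comparing the two arguments

The original derivation has five steps:

1. It treats $\frac d{dt}\|w\|^2$ as zero and assumes $\|w\|=\Theta(1)$.
2. It uses this balance to express $\frac d{dt}\|w\|_1$ through the relative variance of the nonzero weights.
3. It solves differential equations for ratios of weights, to show that the weights evolve affinely.
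4. It brackets the relative variance between two functions of the initial order statistics.
5. It asserts, with numerical support, that these functions are $\Theta(1)$.

In our notation the relative variance is $S_0S_2/S_1^2-1$. Because of the subtraction, estimates as crude as (5) cannot bound it away from zero, and it does vanish once $m'=1$. Completing that route would take sharper estimates, uniformly in $m'$. It would also take a bound on the error in the balance approximation, and a proof of (6).

Equation (7) contains no subtraction. The balance approximation, the variance identity and the order statistics all drop out, and step 3 becomes the single line (3). Only the order-of-magnitude estimates (5) and (6) remain to be proved.

## 5 Discussion and future work

Like the original law, our theorem concerns gradient flow without interference. In that setting, Proposition 1 shows that initialization alone assigns each feature its neuron. Lecomte et al. further argue, informally and by experiment, that about $n^2/(4m)$ neurons become polysemantic when $n$ features interfere, and they separately study hidden-layer noise. We make no claim about either. Interference acts differently on different coordinates, so it destroys the common threshold in (3). Finding out when an approximate threshold persists would be a natural step toward proving their count.

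## 6 Impact statement

This note simplifies the analysis of a toy model used in interpretability research. We foresee no direct societal effects.

## A Rigorous analysis of the two estimates

### A.1 The sums stay near their means: proof of (5)

Fix $\tau\ge0$ and $0\le p\le4$. Then

$$
\mathbb E\,S_p(\tau)=m\sqrt{2/\pi}\;e^{-\tau^2/2}\int_0^\infty z^pe^{-\tau z-z^2/2}\,dz=\Theta\left(\frac{\mu(\tau)}{(1+\tau)^p}\right).
$$

For the last step, substitute $u=(1+\tau)z$ and use $u-\frac12\le\tau z+\frac{z^2}2\le u+\frac{u^2}2$.

For $p=0,1,2$, independence gives $\operatorname{Var}S_p\le\mathbb E\,S_{2p}=O\big((\mathbb E\,S_p)^2/\mu\big)$. By Chebyshev's inequality,

$$
\tfrac12\,\mathbb E\,S_p(\tau)\le S_p(\tau)\le2\,\mathbb E\,S_p(\tau)\quad\text{with probability }1-O(1/\mu(\tau)).\tag{8}
$$

Apply (8) at $\tau=0$ and at the finitely many points where $\mu=K,2K,4K,\dots$. The failure probabilities sum to $O(1/K)$.

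Between neighboring points, $\mu$ changes by a factor of at most $2$. So does $1+\tau$, because both $e^{-\tau^2/2}$ and $1/(1+\tau)$ decrease. Since $S_p$ is nonincreasing, it lies between its values at the two neighboring points, and (5) follows. ∎

### A.2 The length stays of order one: proof of (6)

Let $\alpha:=\min\{\sigma_-,\frac12\}$ and $\tau_*:=4+2/\alpha$. Note that $\mathbb E\,S_2(0)=m$. By (8), with probability $1-O(1/m)$,

$$
S_2(0)\le2m\qquad\text{and}\qquad S_2(\tau_*)=\Omega(m).
$$

On this event, $\|w\|\le\max\{1,\|w(0)\|\}=O(1)$. Also $\|w\|^2\le2ma^2$ by (4), so $a$ increases whenever $a\le\alpha/\sqrt m$. Thus $a\ge\alpha/\sqrt m$ at all times.

For the lower bound, suppose $\|w(t)\|<\frac12$. It suffices to show that $\tau(t)\le\tau_*$, since then $\|w(t)\|^2\ge\alpha^2S_2(\tau_*)/m=\Omega(1)$.

Let $t_0$ be the last time before $t$ at which $\|w\|=\frac12$. At that time, (2) and $\lambda\le1/\sqrt m$ give

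$$
0\ge\frac12\frac{d\|w\|^2}{dt}=(1-\|w\|^2)\|w\|^2-\lambda\|w\|_1\ge\frac3{16}-\frac12\sqrt{\frac{m'}m},
$$

so $m'\ge m/8$. Since $m'\tau^2\le S_2(0)\le2m$, we get $\tau(t_0)\le4$. If there is no such time, set $t_0=0$, and this bound is trivial.

On $[t_0,t]$ we have $\|w\|\le\frac12$, hence $\dot a\ge a/2$. Therefore

$$
\tau(t)\le4+\frac\lambda{a(t_0)}\int_0^\infty e^{-s/2}\,ds\le4+\frac2\alpha=\tau_*.\qquad∎
$$

## B Computations for the last few neurons

Write $x_{\max}:=\max_kx_k$. On the event (6) we have $w\ne0$, so $\tau<x_{\max}$ at all times. By (3),

$$
\frac d{dt}\log(x_{\max}-\tau)=-\frac\lambda{\|w\|_\infty}.\tag{9}
$$

This is a form of the equation for relative gaps in Appendix B of Lecomte et al.

### B.1 A single winner: proof of Proposition 1

Define $\bar\tau$ by $\mu(\bar\tau)=K$, and let $b:=1/(1+\bar\tau)$. Each $x_k$ exceeds $\bar\tau$ with probability $O(K/m)$, and its density beyond $\bar\tau$ is at most $K/(mb)$. So the probability that two of the $x_k$ exceed $\bar\tau$ and lie within $b/K^3$ of each other is at most

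$$
m^2\cdot O\left(\frac Km\right)\cdot\frac K{mb}\cdot\frac b{K^3}=O\left(\frac1K\right).
$$

Exclude this event, and assume (5) and (6). At time $T=O(1/\lambda)$ we have $\tau=\bar\tau$, and

$$
x_{\max}-\bar\tau\le\sqrt{S_2(\bar\tau)}=O(b\sqrt K).
$$

By (9) and $\|w\|_\infty=O(1)$, the gap $x_{\max}-\tau$ decays exponentially at rate $\Omega(\lambda)$. After a further time $O(\lambda^{-1}\log K)$ it is below $b/K^3$. From then on, only $x_{\max}$ exceeds $\tau$. ∎

### B.2 Near ties: proof of Proposition 2

Let $r>0$ be the constant lower bound in (6). Fix an integer $J\ge\max\{1,2B^2/r^2\}$, and set $\eta:=\frac12e^{-\sqrt J/r}$. Now define $\bar\tau$ by $\mu(\bar\tau)=1$, and again let $b:=1/(1+\bar\tau)$.

Consider the event that exactly $J$ of the $x_k$ exceed $\bar\tau$, and that all $J$ lie in $[\bar\tau+b,\ \bar\tau+(1+\eta)b]$. The density of $x_k$ on $[\bar\tau,\bar\tau+2b]$ is at least $e^{-4}$ times its value at $\bar\tau$, so it is $\Omega(1/(mb))$. Also $\Pr[x_k>\bar\tau]=O(1/m)$. For large $m$, the event therefore has probability at least

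$$
\binom mJ\,\big(\Omega(\eta/m)\big)^J\,\big(1-O(1/m)\big)^{m},
$$

which is bounded away from zero. This remains true after intersecting with (6), which fails with probability $O(1/m)$.

On the intersection, at most $J$ weights survive once $\tau\ge\bar\tau$, and then $\|w\|_\infty\ge r/\sqrt J$. By (9), at time $1/\lambda$,

$$
x_{\max}-\tau\ge b\,e^{-\sqrt J/r}=2\eta b.
$$

This bound also holds if $\tau$ has not yet reached $\bar\tau$. The $J$ leaders are within $\eta b$ of $x_{\max}$, so by (3) each has $|w_k|\ge\frac12\|w\|_\infty$. Consequently

$$
r^2\le\|w\|^2\le\|w\|_\infty\|w\|_1\le\frac2J\,\|w\|_1^2,
$$

and $\|w(1/\lambda)\|_1\ge r\sqrt{J/2}\ge B$. ∎
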